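# Selecting a Nearly I.I.D. Sample from a Drifting Source, with Applications to Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ independent examples, $m$ a power of two, come from distributions that move by at most $\Delta$ in total variation at each step. We show how to select $n\le m/2$ of them, without looking at them, so that their joint distribution is within $O(n^2\Delta^2/m)$ of that of an i.i.d. sample from the average distribution. This is optimal to within a constant factor.

Consequently, for any bounded loss, an agnostic learner that reaches accuracy $\epsilon$ from $n$ i.i.d. examples yields a tracker that reaches accuracy $2\epsilon$ at drift rate $\Omega(\epsilon/n)$, using one call to the learner per prediction. The same holds in the realizable case, by an inefficient reduction, up to constants and a factor $\sqrt{\log(1/\epsilon)}$. For classification with any countable label set, we determine the tolerable drift in the realizable case to within a constant factor.

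**Keywords:** Computational learning theory, concept drift, agnostic learning, multiclass learning, reductions, exchangeability.

## 1. Introduction

Long [14] determined how fast an environment may change while a class of $\{0,1\}$-valued functions remains learnable. In his two models, the examples are independent, and consecutive distributions are within $\Delta$ of each other in total variation. For a class of VC-dimension $d$, accuracy $\epsilon$ can be maintained when $\Delta\le c\epsilon^3/d$ in the agnostic case, and when $\Delta\le c\epsilon^2/d$ in the realizable case. Both conditions are necessary up to constants [2, 3].

The two thresholds have the same form: each is $\epsilon$ divided by the sample complexity in a fixed environment. The known proofs do not explain this. Each reopens a particular analysis of i.i.d. learning, such as uniform convergence [3, 14, 15, 16], a leave-one-out bound [2, 14], or an online-to-batch conversion [16]. These arguments do not apply to a learner about which only an i.i.d. guarantee is known. Moreover, uniform convergence fails for some learnable problems, including multiclass problems [7] and classes of partial concepts [1].

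The obvious general reduction treats the last $n$ examples as if they came from the current distribution. This costs $O(n^2\Delta)$ in total variation, so the tolerable drift falls with the *square* of the sample complexity. The reduction of Helmbold and Long [12] for consistent learners has the same quadratic dependence on $d$.

In this paper, we give a reduction without this loss. It is based on a rule for selecting $n$ out of $m\ge 2n$ consecutive examples, where $m$ is a power of two. The selected examples are within

$$O\left(\frac{n^2\Delta^2}{m}\right)$$

of an i.i.d. sample from the average of the $m$ distributions (Theorem 1), and no procedure improves on this by more than a constant factor (Theorem 2). The rule needs neither the data nor $\Delta$. It remains accurate for windows of length up to $c/\Delta^2$, during which the environment can change completely about $c/\Delta$ times.

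We obtain the following consequences for any loss with values in $[0,1]$. The trackers are given $\Delta$.

- An agnostic learner with accuracy $\epsilon$ from $n$ examples yields a tracker with accuracy $\epsilon+O(n\Delta)$. Each hypothesis costs one call to the learner and $O(n)$ further operations (Theorem 3).
- Agnostic tracking is equivalent to a problem involving only i.i.d. samples, up to a constant factor in $\Delta$ and an additive $O(\Delta)$ in the error (Theorem 4).
- A learner for the realizable case with error $\epsilon$ from $n\le 1/(8\Delta)$ examples yields a tracker with error $2\epsilon+O(n\Delta\sqrt{\log(1/(n\Delta))})$, even when the target moves (Theorem 5). This reduction is not computationally efficient.
- For classification with any countable label set, let $d\geq 2$ be the number of i.i.d. examples needed for error $1/100$. The optimal tracking error in the realizable case is $\Theta(\min\{1,\sqrt{d\Delta}\})$ (Theorem 6).

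Both of Long's tracking theorems follow as special cases.

### 1.1. Samples from non-identical sources

Without a bound on the drift, $n$ examples chosen at random from $m$ are within $O(n^2/m)$ of an i.i.d. sample. This is the birthday bound of Diaconis and Freedman [8]; see also Bobkov [4]. Theorem 1 multiplies that bound by $\Delta^2$.

The closest result that we know is due to Han and Niles-Weed [10]. They compare a shuffled sample with an i.i.d. sample in terms of the $\chi^2$-capacity of the sources. Their theorem is not stated for drift, but it can be used to get error $O(m\Delta)$ when $m\Delta$ is small.$^1$ That would suffice, up to constants, for our single-window bounds on expected error. Theorem 4, the $O(n\Delta^2)$ increase in failure probability in Theorem 3, and the range $m>1/\Delta$ all use the quadratic bound.

The theorem also applies outside learning. Garg, Pabbaraju, Shiragur and Valiant [9] showed that, with one example from each of several arbitrary sources, testing whether their average is uniform on $k$ points requires $\Omega(k)$ examples. By Theorem 1, any i.i.d. tester works with a constant factor more examples, provided that the squared distances between consecutive sources sum to a small constant.

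## 2. Preliminaries

Examples belong to a countable set $Z$. For a signed measure $\mu$, let $\|\mu\|=\sum_z|\mu(z)|$, so that $\|\mu\times\nu\|=\|\mu\|\,\|\nu\|$. For distributions, let $d_{TV}(P,Q)=\frac12\|P-Q\|$, which is half the distance used in [14].

We use three standard properties of $d_{TV}$. It is jointly convex. The distance between two products is at most the sum of the distances between their factors. It bounds the change in the expectation of any $[0,1]$-valued function.

A sequence $P_1,P_2,\ldots$ is *$\Delta$-gradual* if $d_{TV}(P_t,P_{t+1})\le\Delta$ for all $t$, where $0<\Delta\le1$. The sequence is fixed in advance, and the examples $z_t\sim P_t$ are independent.

A *learning problem* consists of a set $\mathcal H$ of hypotheses, a nonempty class $\mathcal F\subseteq\mathcal H$, and a loss $\ell:\mathcal H\times Z\to[0,1]$. Write

$$\mathrm{er}_P(h)=\mathbf E_{z\sim P}\,\ell(h,z),\qquad \mathrm{opt}(P)=\inf_{f\in\mathcal F}\mathrm{er}_P(f).$$

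Call $P$ *realizable* if $\mathrm{er}_P(f)=0$ for some $f\in\mathcal F$.

A *tracker* outputs $h_t$ from $z_1,\ldots,z_{t-1}$. It *$(\epsilon,\Delta)$-tracks in the agnostic case* if, for every $\Delta$-gradual sequence and all sufficiently large $t$,

$$\mathbf E\,\mathrm{er}_{P_t}(h_t)\le \mathrm{opt}(P_t)+\epsilon.$$

For the *realizable case*, this is required only when every $P_t$ is realizable. All algorithms may be randomized. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

We will use the Chernoff bound in the following form.

**Lemma 1.** *If $B$ is binomial with mean $\mu$, and $k>\mu$, then $\Pr(B\ge k)\le(\mu/k)^ke^{k-\mu}$.*

The hypercube joins two elements of $\{0,1\}^M$ when they differ in one coordinate.

**Lemma 2 ([11]).** *For any $V\subseteq\{0,1\}^M$, the subgraph of the hypercube induced by $V$ has an orientation in which every outdegree is at most $\mathrm{VCdim}(V)$.*

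## 3. Selecting a sample

Choose distributions $P_1,\ldots,P_m$, and let $\bar P=\frac1m\sum_iP_i$. We hold one example from each $P_i$, and would like $n$ independent examples from $\bar P$.

### 3.1. Upper bound

An exact sample is obtained by making $n$ independent uniform *requests* from $\{1,\ldots,m\}$, and answering each request $i$ with a fresh example from $P_i$. The difficulty is that some indices are requested more than once. Sampling without replacement avoids this, but it spreads the requests too evenly: when $n=m/2$, it roughly halves the variance of the number falling in the first half of the window.

We therefore keep the independent requests and move them only where they are too crowded. The intervals in which this happens are usually short. We move the requests symmetrically, so that errors of first order in the drift cancel. The next lemma, an expansion of the kind used in Lindeberg's method, supplies the cancellation.

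**Lemma 3.** *Choose distributions $Q_1,\ldots,Q_s$ with pairwise distances at most $v$, and let $\bar Q$ be their average. Let $i_1,\ldots,i_k$ be arbitrarily dependent random indices, each uniform on $\{1,\ldots,s\}$. Then*

$$d_{TV}\left(\mathbf E[Q_{i_1}\times\cdots\times Q_{i_k}],\ \bar Q^k\right)\le k^2v^2.$$

**Proof:** Let $\psi_i=Q_i-\bar Q$, so that $\|\psi_i\|\le2v$. Expand the product of the factors $\bar Q+\psi_{i_j}$. Group the terms containing at least two $\psi$'s according to the positions $j<l$ of the last two. This gives

$$\begin{aligned}
Q_{i_1}\times\cdots\times Q_{i_k}={}&\bar Q^k+\sum_j\bar Q^{j-1}\times\psi_{i_j}\times\bar Q^{k-j}\\
&+\sum_{j<l}Q_{i_1}\times\cdots\times Q_{i_{j-1}}\times\psi_{i_j}\times\bar Q^{l-j-1}\times\psi_{i_l}\times\bar Q^{k-l}.
\end{aligned}$$

The first sum has expectation zero, since each $i_j$ is uniform. The second has norm at most $\binom k2(2v)^2\le2k^2v^2$. □

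Now let $m$ be a power of two and let $1\le n<m$. A *block* is an interval obtained from $\{1,\ldots,m\}$ by halving zero or more times. The *selection rule* is as follows.

1. Draw requests $J_1,\ldots,J_n$ independently and uniformly from $\{1,\ldots,m\}$.
2. Call a block $I$ *overfull* if it receives more than $|I|$ requests. Among the blocks that have an overfull half, call the maximal ones *repair blocks*.
3. Independently in each repair block, reassign its requests to distinct elements of that block, uniformly at random. Leave all other requests unchanged.
4. If the resulting indices are $K_1,\ldots,K_n$, output $z_{K_1},\ldots,z_{K_n}$.

By maximality, the repair blocks are disjoint. None of them is overfull: the whole window is not, and any other overfull block is a half of a larger block. So Step 3 is possible. An index requested twice is an overfull block, and hence lies in a repair block. It follows that $K_1,\ldots,K_n$ are distinct. The rule takes $O(m)$ operations on indices and counts.

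**Theorem 1.** *Choose a power of two $m$ and an integer $1\le n<m$, and let $\rho=n/m$. If $z_i\sim P_i$ independently, then the distribution $S$ of the selected sample satisfies*

$$d_{TV}(S,\bar P^n)\le\frac{C\rho^2}{(1-\rho)^6}\sum_{i=1}^{m-1}d_{TV}(P_i,P_{i+1})^2.$$

*In particular, if the sequence is $\Delta$-gradual and $n\le m/2$, this distance is at most $Cn^2\Delta^2/m$.*$^2$

**Proof:** The requests are independent and uniform. The $K_j$ are distinct and independent of the examples. Therefore

$$\bar P^n=\mathbf E[P_{J_1}\times\cdots\times P_{J_n}],\qquad S=\mathbf E[P_{K_1}\times\cdots\times P_{K_n}].\tag{1}$$

Let $\Sigma$ record the repair blocks, the set $T_I=\{j:J_j\in I\}$ for each repair block $I$, and the values of all requests outside the repair blocks. Fix a possible value $\sigma$ of $\Sigma$. We claim that $\Sigma=\sigma$ exactly when

- the requests outside the sets $T_I$ have their recorded values, and
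- for each recorded block $I$, the requests indexed by $T_I$ lie in $I$ and make one of its halves overfull.

These conditions are clearly necessary. They also determine the number of requests in every block that is not strictly inside a recorded block. Since $\sigma$ is a possible value, it follows that every block with an overfull half is contained in a recorded block. So the conditions are sufficient.

Given $\Sigma=\sigma$, the tuples $(J_j)_{j\in T_I}$ are therefore independent for different $I$. Each is uniform over those tuples from $I$ that make a half of $I$ overfull. This set of tuples is preserved by permuting either half of $I$, and by exchanging the two halves. These maps act transitively on $I$, so each $J_j$ with $j\in T_I$ is conditionally uniform on $I$.

By construction, the tuples $(K_j)_{j\in T_I}$ are also conditionally independent, with each coordinate uniform on $I$. Thus, given $\Sigma$, both distributions in (1) factor over the repair blocks and the remaining coordinates, and they agree on the remaining coordinates.

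Let $\delta_i=d_{TV}(P_i,P_{i+1})$. For a block $I$ of size $2b$, let $W_I$ be the sum of $\delta_i^2$ over those $i$ with $i,i+1\in I$. By the Cauchy–Schwarz inequality, the distributions indexed by $I$ have pairwise distances at most $\sqrt{2bW_I}$. If $I$ is a repair block, then $|T_I|\le2b$. Applying Lemma 3 to both tuples, the two factors belonging to $I$ are at distance at most

$$2(2b)^2(2bW_I)=16b^3W_I.$$

Summing over the repair blocks and averaging over $\Sigma$ gives

$$d_{TV}(S,\bar P^n)\le\sum_b\ \sum_{I:\,|I|=2b}16b^3W_I\,\Pr(I\text{ is a repair block}),\tag{2}$$

where $b$ ranges over powers of two.

The number of requests in a block of size $b$ is binomial with mean $\rho b$. Let $\theta=\rho e^{1-\rho}$. By Lemma 1 and the inequality $(b/(b+1))^{b+1}\le1/e$, the block is overfull with probability at most

$$\left(\frac{\rho b}{b+1}\right)^{b+1}e^{b+1-\rho b}\le\rho\,\theta^b.$$

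So the probability in (2) is at most $2\rho\theta^b$. Blocks of equal size are disjoint, and hence

$$d_{TV}(S,\bar P^n)\le32\rho\left(\sum_bb^3\theta^b\right)\sum_i\delta_i^2.$$

Finally, $\theta\le e\rho$, and $\theta\le e^{-a}$ for $a=(1-\rho)^2/2$. Since $b$ ranges over powers of two,

$$\sum_bb^3\theta^b\le e\rho\sum_bb^3e^{-a(b-1)}\le C\rho/a^3.$$

This proves the bound. □

### 3.2. Lower bound

The selection rule ignores the values of the examples. A procedure that inspects, copies or modifies them gains at most a constant factor.

**Theorem 2.** *Choose $2\le n\le m$ and $\Delta\in(0,1]$, and suppose $|Z|\ge2m+1$. For any randomized map from $Z^m$ to $Z^n$, there is a $\Delta$-gradual sequence on which the distribution of its output is at distance at least $\frac1{64}\min\{1,n^2\Delta^2/m\}$ from $\bar P^n$.*

**Proof:** Use the points $*$ and $(i,a)$, for $1\le i\le m$ and $a\in\{0,1\}$. In every sequence below, $P_i$ gives probability $1-\Delta$ to $*$.

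In the *split* sequence, $P_i$ divides the remaining probability equally between $(i,0)$ and $(i,1)$. In the sequence indexed by $\vec a\in\{0,1\}^m$, it puts all of it on $(i,a_i)$. These sequences are $\Delta$-gradual. If $\vec a$ is uniformly random, the input has exactly the same distribution as under the split sequence.

Let $E$ be the event that a sample contains both $(i,0)$ and $(i,1)$ for some $i$. Then $\bar P^n(E)=0$ for every sequence indexed by $\vec a$. If $p=\bar P^n(E)$ for the split sequence, the map must therefore have error at least $p/2$ on one of our sequences.

Draw an i.i.d. sample of size $n$ from $\bar P$ for the split sequence. Let $B$ count the pairs of examples, other than $*$, that have the same first coordinate. Then $\mu=\mathbf EB=\binom n2\Delta^2/m$, and

$$\mathbf EB^2\le\mu+n(n-1)(n-2)\Delta^3/m^2+\mu^2\le3\mu+\mu^2.$$

Hence $\Pr(B>0)\ge\mu/(3+\mu)\ge\min\{1,\mu\}/4$. Given the first coordinates, such a pair has different second coordinates with probability $1/2$. Thus $p\ge\min\{1,\mu\}/8$. Since $\mu\ge n^2\Delta^2/(4m)$, the theorem follows. □

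## 4. Agnostic learning

We first convert a given learner into a tracker. We then show that nothing essential is lost by working with i.i.d. samples.

### 4.1. A single window

We allow an approximation factor and a restriction on the distributions, since many efficient learners need them.

**Theorem 3.** *Choose a learning problem, a convex set $\mathcal P$ of distributions, and $\alpha\ge1$. Suppose that algorithm $A$, given $n$ i.i.d. examples from any $P\in\mathcal P$, has expected error at most $\alpha\,\mathrm{opt}(P)+\epsilon$.*

*There is a tracker that obtains each $h_t$ by one call to $A$ and $O(n)$ other operations, and has the following property. For every $\Delta$-gradual sequence in $\mathcal P$ and all $t\ge4n$,*

$$\mathbf E\,\mathrm{er}_{P_t}(h_t)\le\alpha\,\mathrm{opt}(P_t)+\epsilon+2(\alpha+1)n\Delta+Cn\Delta^2.$$

*Moreover, the distribution of $h_t$ is within $Cn\Delta^2$ of that of $A$'s output on an i.i.d. sample from some $\bar P\in\mathcal P$ with $d_{TV}(\bar P,P_t)\le2n\Delta$.*

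**Proof:** Let $m$ be the least power of two with $m\ge2n$, so that $m<4n$. Select $n$ of the last $m$ examples and give them to $A$. The average $\bar P$ of the last $m$ distributions belongs to $\mathcal P$, and

$$d_{TV}(\bar P,P_t)\le(m+1)\Delta/2\le2n\Delta.$$

The last assertion now follows from Theorem 1. It implies

$$\mathbf E\,\mathrm{er}_{\bar P}(h_t)\le\alpha\,\mathrm{opt}(\bar P)+\epsilon+Cn\Delta^2.$$

Replacing $\bar P$ by $P_t$ changes both the error and the optimum by at most $2n\Delta$. □

When $\alpha=1$ and $\mathcal P$ contains all distributions, this algorithm $(2\epsilon,c\epsilon/n)$-tracks in the agnostic case. Taking $n=O(d/\epsilon^2)$ for a class of VC-dimension $d$ gives Long's agnostic theorem.

The tracker inherits other properties of $A$. It is proper if $A$ is proper. If $A$ is differentially private, then so is each individual output $h_t$, because the selection is independent of the data and uses no example twice. If $A$ meets a guarantee for $\bar P$ with probability $1-\delta$, then $h_t$ meets it with probability at least $1-\delta-Cn\Delta^2$.

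### 4.2. An equivalent problem with i.i.d. samples

Theorem 3 does not assert that a single window is best for every problem. For an equivalence, we need one window at each scale.

In the *layered problem with parameter $\Delta$*, there is an unknown distribution $P$. For each power of two $n\le1/\Delta$, there is also an unknown $Q_n$ with $d_{TV}(Q_n,P)\le n\Delta$. The learner receives $n$ i.i.d. examples from each $Q_n$, independently, and outputs $h$.

Let $M(\Delta)$ be the minimax value of $\mathbf E\,\mathrm{er}_P(h)-\mathrm{opt}(P)$ in this problem. Let $T(\Delta)$ be the infimum of the real numbers $\epsilon$ for which some algorithm $(\epsilon,\Delta)$-tracks in the agnostic case.

**Theorem 4.** *For every learning problem and every $\Delta\le1/4$,*

$$M(\Delta/6)\le T(\Delta)\le M(4\Delta)+C\Delta.$$

**Proof:** For the upper bound, consider each power of two $n\le1/(4\Delta)$. Apply the selection rule to the $2n$ examples $z_{t-4n},\ldots,z_{t-2n-1}$, selecting $n$ of them. These windows are disjoint. The average distribution of the window for $n$ is within $4n\Delta$ of $P_t$.

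By Theorem 1, the selected samples are jointly within $\sum_nCn\Delta^2\le C\Delta$ of an input to the layered problem with parameter $4\Delta$ and $P=P_t$. We can therefore give them to any learner for that problem.

For the lower bound, consider an instance of the layered problem with parameter $\Delta/6$. Fix a point $z_*$. For powers of two $n>6/\Delta$, let $Q_n$ be the point mass at $z_*$. Then $d_{TV}(Q_n,P)\le n\Delta/6$ for all powers of two $n$. Define $R_0=P$ and

$$R_{n+j}=(1-j/n)\,Q_{2n}+(j/n)\,Q_{4n}\qquad(n=1,2,4,\ldots,\quad 0\le j<n).$$

Consecutive terms are within $\Delta$ of each other, and $R_L$ is the point mass at $z_*$ for $L=\lceil6/\Delta\rceil$. Each $Q_{2n}$ occurs in at most $2n$ terms. So the layered samples suffice to generate independent examples from $R_L,\ldots,R_1$ exactly.

Given a tracker, we build an infinite $\Delta$-gradual sequence out of episodes of the form

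$$R_L,\ldots,R_1,R_0,R_1,\ldots,R_L.$$

Suppose the first $k-1$ episodes have been fixed. A learner for the layered problem can generate those episodes itself, append examples from $R_L,\ldots,R_1$, and output the tracker's next hypothesis. On some instance, this learner has excess error at least $M(\Delta/6)-1/k$. Use that instance for the $k$th episode. Letting $k$ grow gives the lower bound. □

## 5. The realizable case

If the target is fixed and only the distribution drifts, Theorem 3 applies directly, since the distributions on which a given $f$ has no loss form a convex set. If the target moves, the average distribution of a window need not be realizable. It is nearly realizable, however, so what remains is an i.i.d. problem with a little noise.

### 5.1. Arbitrary losses

We guess which examples are noisy and test the guesses on further data. Running a learner on many subsamples is a standard device (see [13]). Here each guess is weighted by its probability. Let

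$$\mathrm{Ent}(\eta)=\eta\ln\frac1\eta+(1-\eta)\ln\frac1{1-\eta}.$$

**Lemma 4.** *Suppose $A$ has expected error at most $\epsilon$ from $n$ i.i.d. examples on every realizable distribution. For any $0<\eta\le1/2$ and integer $N\ge1$, there is an algorithm with the following property.*

*Suppose $P\{z:\ell(f,z)>0\}\le\eta$ for some $f\in\mathcal F$. Given $2n$ i.i.d. examples from $P$, and $N$ further independent examples whose distributions are within $\kappa$ of $P$, the algorithm outputs $h$ with*

$$\mathbf E\,\mathrm{er}_P(h)\le2\epsilon+6\eta+3\kappa+\frac{4n\,\mathrm{Ent}(\eta)}N.$$

**Proof:** For each $D\subseteq\{1,\ldots,2n\}$, let $w_D=\eta^{|D|}(1-\eta)^{2n-|D|}$. These weights sum to one. Let $h_D$ be the output of $A$ on the first $n$ examples whose indices are outside $D$. If $|D|>n$, let it be a fixed hypothesis. Let $Y_D$ be the total loss of $h_D$ on the $N$ further examples. Output $h=h_{\hat D}$, where $\hat D$ minimizes $Y_D+\ln(1/w_D)$.

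Let $D^*$ index those of the first $2n$ examples on which $f$ has positive loss. Given $D^*$, the others are i.i.d. from $P$ conditioned on $\ell(f,z)=0$. That distribution is realizable and within $\eta$ of $P$. Also, $\mathbf E|D^*|\le2n\eta$, so $\Pr(|D^*|>n)\le2\eta$. Therefore

$$\mathbf EY_{D^*}\le N(\epsilon+3\eta+\kappa),\qquad \mathbf E\ln(1/w_{D^*})\le2n\,\mathrm{Ent}(\eta).\tag{3}$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have

$$\mathbf E[e^{-Y_D}\mid h_D]\le\exp\left(-N(\mathrm{er}_P(h_D)-\kappa)/2\right).$$

It follows that

$$\mathbf E\sum_Dw_D\exp\left(N(\mathrm{er}_P(h_D)-\kappa)/2-Y_D\right)\le1.$$

Keep only the term for $\hat D$, and apply Jensen's inequality. This yields

$$\frac N2\left(\mathbf E\,\mathrm{er}_P(h)-\kappa\right)\le\mathbf E\left[Y_{\hat D}+\ln\frac1{w_{\hat D}}\right]\le\mathbf E\left[Y_{D^*}+\ln\frac1{w_{D^*}}\right].$$

Substituting (3) proves the lemma. □

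**Theorem 5.** *Suppose some algorithm has expected error at most $\epsilon\in(0,1]$ from $n$ i.i.d. examples on every realizable distribution. If $n\Delta\le1/8$, there is a tracker whose expected error on every $\Delta$-gradual sequence of realizable distributions is eventually at most*

$$2\epsilon+Cn\Delta\sqrt{\ln(1/(n\Delta))}.$$

*In particular, it $(3\epsilon,\Delta)$-tracks in the realizable case if $\Delta\le c\epsilon/(n\sqrt{\ln(2/\epsilon)})$.*

**Proof:** Let $m$ be the least power of two with $m\ge4n$, and select $2n$ of the last $m$ examples. By Theorem 1, at a cost of $Cn\Delta^2$ we may regard them as i.i.d. from a distribution $\bar P$ within $\eta=4n\Delta$ of $P_t$. A member of $\mathcal F$ with no loss under $P_t$ has positive loss with probability at most $\eta$ under $\bar P$.

Apply Lemma 4 with $P=\bar P$. For the further examples, take the $N=\lceil n\sqrt{\ln(1/(n\Delta))}\rceil$ examples preceding the window, so that we may set $\kappa=(m+N)\Delta$. Since

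$$\mathrm{Ent}(\eta)\le\eta\ln(e/\eta)\le4n\Delta\ln(1/(n\Delta)),$$

every term in that lemma other than $2\epsilon$ is $O(n\Delta\sqrt{\ln(1/(n\Delta))})$. Passing from $\bar P$ to $P_t$ adds at most $\eta$. □

We do not know whether the logarithmic factor is necessary for some loss. We next remove it for classification.

### 5.2. Classification

Let $Z=X\times Y$, with $X$ and $Y$ countable, and let $\mathcal F$ be a class of total or partial functions from $X$ to $Y$. The loss of $h$ on $(x,y)$ is $0$ if $h(x)=y$, and $1$ otherwise. We may assume that learners output total functions.

Let $d$ be the least positive number of i.i.d. examples from which some algorithm has expected error at most $1/100$ on every realizable distribution. We assume that $d$ is finite.

Apply Lemma 4 with $n=d$, $N=2d$, $\eta=1/200$ and $\kappa=0$. Since $\mathrm{Ent}(1/200)<0.032$, we obtain an algorithm $W$ that uses $4d$ examples and has expected error at most $1/8$ whenever some $f\in\mathcal F$ has error at most $1/200$.

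The next lemma combines two hypotheses. Its orientation of the whole hypercube is Long's [14, Lemma 16]. We bound the relevant VC-dimensions using $W$ in place of his counting argument.

**Lemma 5.** *There is an algorithm which, given $g,h:X\to Y$ and $n$ i.i.d. examples from any $P$, outputs $u$ with*

$$\mathbf E\,\mathrm{er}_P(u)\le P\{(x,y):y\notin\{g(x),h(x)\}\}+C\left(\mathrm{opt}(P)+d/n\right).$$

**Proof:** Call $(x,y)$ *decisive* if exactly one of $g(x)$ and $h(x)$ equals $y$.

Consider a list $x_1,\ldots,x_M$ of points at which $g$ and $h$ differ, with repetitions allowed. A vector $v\in\{0,1\}^M$ labels position $i$ with $g(x_i)$ if $v_i=0$, and with $h(x_i)$ if $v_i=1$. Let $\tau(v)$ be the least number of errors made by a member of $\mathcal F$ on this labelled list, and let $V_j=\{v:\tau(v)\le j\}$. We claim that

$$\mathrm{VCdim}(V_j)\le\max\{200j,6d\}.\tag{4}$$

Suppose $V_j$ shatters $k\ge\max\{200j,1\}$ positions. Label them using uniformly random bits, and run $W$ on the uniform distribution over these $k$ labelled positions. For every choice of bits, some member of $\mathcal F$ has error at most $j/k\le1/200$. So $W$ has expected error at most $1/8$.

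On the other hand, with probability at least $1-4d/k$, the test position was not drawn in training. Its bit is then independent of everything $W$ has seen. Thus $(1-4d/k)/2\le1/8$, which gives $k\le6d$ and proves (4).

Orient each $V_j$ as in Lemma 2. Give each hypercube edge $\{v,v'\}$ the direction it has in $V_{\max\{\tau(v),\tau(v')\}}$. Since $|\tau(v)-\tau(v')|\le1$, the outdegree of $v$ is at most

$$\mathrm{VCdim}(V_{\tau(v)})+\mathrm{VCdim}(V_{\tau(v)+1})\le C(d+\tau(v)).$$

Fix one such orientation for every list of points.

If $g(x)=h(x)$, let $u(x)$ be their common value. Otherwise, put the $n$ examples and $x$ in uniformly random order, and discard the examples that are not decisive. The two possible labels for $x$ determine an edge of the hypercube for the remaining list. Let $u(x)$ be the label given by the head of that edge.

Now let $(x,y)$ be an independent test example. If it is not decisive, $u$ errs only when both $g$ and $h$ do. For the other case, condition on the ordered list of all $n+1$ examples, and let $v$ encode the labels of its decisive members. The position of the test example is uniform. The number of decisive positions at which the algorithm would err is the outdegree of $v$. Since $\mathbf E\,\tau(v)\le(n+1)\,\mathrm{opt}(P)$, the lemma follows. □

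As in Schapire's boosting algorithm [18], we now train on the errors of the current hypothesis. Each round produces a list of two labels per point, which Lemma 5 reduces to one (compare [5]).

**Lemma 6.** *There is an algorithm which, given $n$ i.i.d. examples from any $P$, has expected error at most $C(\mathrm{opt}(P)+d/n)$.*

**Proof:** Begin with an arbitrary $g_0$. In round $k\ge1$, draw $2^k$ new examples. If $g_{k-1}$ misclassifies at least $4d$ of them, run $W$ on the first $4d$ of these to obtain $h$. Otherwise let $h=g_{k-1}$. Then apply Lemma 5 to $g_{k-1}$ and $h$, with another $2^k$ examples, to obtain $g_k$.

Condition on $g_{k-1}$, and let $q$ be its error. If $q\le200\,\mathrm{opt}(P)$, then the probability that both $g_{k-1}$ and $h$ err is also at most $200\,\mathrm{opt}(P)$.

Otherwise, some member of $\mathcal F$ has error at most $1/200$ under $P$ conditioned on an error of $g_{k-1}$. The expected probability that both err is then at most $q/8+q\Pr(B<4d)$, where $B$ is binomial with parameters $2^k$ and $q$. Here

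$$q\Pr(B<4d)\le4dq\,\mathbf E\frac1{B+1}\le\frac{4d}{2^k}.$$

In either case, Lemma 5 gives

$$\mathbf E\,\mathrm{er}_P(g_k)\le\tfrac18\,\mathbf E\,\mathrm{er}_P(g_{k-1})+C\left(\mathrm{opt}(P)+d/2^k\right).$$

By induction, with a larger constant, $\mathbf E\,\mathrm{er}_P(g_k)\le C(\mathrm{opt}(P)+d/2^k)$. The first $k$ rounds use fewer than $2^{k+2}$ examples, so it suffices to run as many rounds as the sample allows. □

**Theorem 6.** *For every such class $\mathcal F$ and every $\Delta\in(0,1]$, there is a tracker for which, on every $\Delta$-gradual sequence and for all large $t$,*

$$\mathbf E\,\mathrm{er}_{P_t}(h_t)\le C\left(\mathrm{opt}(P_t)+\sqrt{d\Delta}\right).$$

*Conversely, if $d\ge2$ and some algorithm $(\epsilon,\Delta)$-tracks $\mathcal F$ in the realizable case, then $\epsilon\ge c\min\{1,\sqrt{d\Delta}\}$.*

**Proof:** For the upper bound, apply Theorem 3 to the algorithm of Lemma 6, with $n=\lceil\sqrt{d/\Delta}\rceil$.

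For the lower bound, let $n=\min\{d-1,\lfloor1/\Delta\rfloor\}$, so that $1\le n<d$. Call a distribution $P$ *compatible* with an example $z$ if some member of $\mathcal F$ has no loss on $z$ and no loss under $P$.

There is an example $z_*$ such that every learner using $n-1$ examples has expected error above $1/100$ on some distribution compatible with $z_*$. For if not, a learner with $n$ examples could take its first example $z$ and run a successful learner for $z$ on the rest. This would contradict $n<d$.

Let $L=\lfloor\sqrt{n/\Delta}\rfloor$, so that $\sqrt{n\Delta}/2\le L\Delta\le1$. For $P$ compatible with $z_*$, let $R_s$ draw from $P$ with probability $s\Delta$, and return $z_*$ otherwise. Each $R_s$ is realizable. As in Theorem 4, we concatenate episodes, now of the form $R_0,\ldots,R_L,\ldots,R_0$.

Suppose the earlier episodes have been fixed. The expected number of draws from $P$ during $R_0,\ldots,R_{L-1}$ is at most $L^2\Delta/2\le n/2$. So with probability at least $1/2$, there are at most $n-1$ such draws. This event depends only on the mixing coins.

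Conditioned on this event, the tracker's hypothesis at $R_L$ can be produced by a learner using $n-1$ examples from $P$. Choose a compatible $P$ on which that learner has expected error above $1/100$. The tracker's expected error at $R_L$ is then at least

$$L\Delta/200\ge\sqrt{n\Delta}/400.$$

This occurs in every episode, and $n\Delta\ge\min\{1,d\Delta\}/2$. □

For binary classes, $d=O(\mathrm{VCdim}(\mathcal F)+1)$ by [11], and we recover Long's theorem for the realizable case.

For a multiclass problem with total functions and DS dimension $\mathrm{DS}\ge2$, the results of Daniely and Shalev-Shwartz [7] and Pabbaraju [17] give $d=\Theta(\mathrm{DS})$ and $d\ge2$. For small $\epsilon$, the largest tolerable drift in the realizable case is therefore $\Theta(\epsilon^2/\mathrm{DS})$.

The agnostic sample complexity of such a class is $\mathrm{Nat}/\epsilon^2+\mathrm{DS}/\epsilon$ up to logarithmic factors, where $\mathrm{Nat}$ is its Natarajan dimension [6, 17]. Up to those factors, Theorem 3 shows that drift

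$$\min\left\{\frac{\epsilon^3}{\mathrm{Nat}},\ \frac{\epsilon^2}{\mathrm{DS}}\right\}$$

can be tolerated in the agnostic case. The second term is necessary by Theorem 6. The first matches the lower bound of Barve and Long [3], applied to the binary problem on a Natarajan-shattered set.

## Notes

1. For any prior on $i$, we have $\sum_z\mathrm{Var}_i(P_i(z))/\mathbf E_iP_i(z)\le\sum_z(\max_iP_i(z)-\min_iP_i(z))\le2m\Delta$. So the $\chi^2$-capacity of the sources is at most $2m\Delta$.

2. The proof uses only linearity, the triangle inequality, and the behavior of the norm under products and permutations of the factors. It therefore also holds on general measurable spaces, and for product quantum states under the trace distance.

## References

1. N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
2. P. L. Bartlett. Learning with a slowly changing distribution. *COLT*, 1992.
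3. R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 138(2), 1997.
4. S. G. Bobkov. Generalized symmetric polynomials and an approximate de Finetti representation. *Journal of Theoretical Probability*, 18, 2005.
5. N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.
6. A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv preprint, 2025.
7. A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
8. P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 8(4), 1980.
9. S. Garg, C. Pabbaraju, K. Shiragur, and G. Valiant. Testing with non-identically distributed samples. arXiv preprint, 2023.
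10. Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv preprint, 2024.
11. D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.
12. D. P. Helmbold and P. M. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 14(1), 1994.
13. M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
14. P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37(3), 1999.
15. A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.
16. M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.
17. C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv preprint, 2026.
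18. R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5(2), 1990.
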